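\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwProcedure}{Procedure}
\SetKwInput{KwOutput}{Output}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Op}{O_{\prec}}
\newcommand{\cI}{\mathcal{I}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{An efficiency bound for distribution-free prediction intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly how much accuracy a prediction interval must give up for distribution-free marginal coverage, when it is judged in a regular parametric model. The lower bounds apply to every valid method, conformal or not. They are attained by a version of conformal quantile regression that runs at a data-dependent level and retains finite-sample coverage. The answer depends on whether coverage is required for all exchangeable data or only for all i.i.d.\ data. In the first case, the expected distance from the maximum likelihood interval is at least $\sigma/\sqrt{2\pi n}$ asymptotically, for an explicit constant $\sigma$. In the second case, the optimum is $\sigma/(e\sqrt{n\log n})$, so no conformal method has the optimal rate. In interval score, the smallest possible costs of validity are respectively $1/2$ and $1/e$ times that of ordinary conformal quantile regression without data splitting. Under this criterion the additive correction of Romano et al.\ (2019) is optimal, and we compute the loss of the rescaled corrections compared by Sesia and Cand\`es (2020).
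\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Let $Z_i=(X_i,Y_i)$ take values in $\mathcal X\times\R$, and fix $\alpha\in(0,1)$. A prediction band $\hat C_n$ is a measurable, possibly randomized, function of $Z_1,\dots,Z_n$ that assigns an interval to each $x\in\mathcal X$. We call it \emph{i.i.d.-valid} if
\begin{align}\label{eq:valid}
\PP[Y_{n+1}\in\hat C_n(X_{n+1})]\ge1-\alpha
\end{align}
whenever $Z_1,\dots,Z_{n+1}$ are i.i.d., and \emph{exchangeably valid} if \eqref{eq:valid} holds whenever they are exchangeable. Conformal methods have the second, stronger property, and they are essentially the only symmetric methods that have it \cite{vovk2005,tibshirani2026}.

Conformal quantile regression obtains \eqref{eq:valid} by correcting estimates of the conditional quantiles at levels $\alpha/2$ and $1-\alpha/2$. Sesia and Cand\`es \cite{sesia2020} compared three corrections: the additive one of \cite{romano2019} (CQR), the rescaled one of \cite{kivaranovic2019} (CQR-m), and a variant of the latter (CQR-r). They proved that all three converge to the oracle band formed by the true quantiles, provided that the estimates are consistent. This notion of efficiency cannot rank the methods, so they compared them by experiment, and they closed with the hope that more powerful variations would be found. To know how much room for improvement there is, one needs an analogue of the Cram\'er--Rao bound that covers all valid bands.

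We prove such a bound and show that it is attained. As in \cite{burnaev2014}, accuracy is measured in a correctly specified model, while coverage must hold whether or not the model is correct. In this setting the maximum likelihood band is efficient, so any further error is the price of \eqref{eq:valid}. There are three conclusions. CQR without data splitting is optimal in interval score among valid bands that do not overcover at order $n^{-1/2}$. Without that restriction its price can be divided by $2$ under exchangeability and by $e$ under i.i.d.\ sampling, and by no more. Finally, if error is measured by the expected symmetric difference, i.i.d.\ validity can be had with a change of size $o(n^{-1/2})$ to the maximum likelihood band, whereas exchangeable validity cannot.

\subsection{Conformal quantile regression at a data-dependent level}\label{sec:method}

Consider a model $f_\theta(y\mid x)$, $\theta\in\Theta\subset\R^d$, with score function $\dot\ell_\theta$. The covariates have a fixed unknown distribution. We write $P_\theta$ for the joint law and $I_\theta$ for the Fisher information. The case $d=0$ is allowed. It describes a pretrained black box, of any complexity, whose quantiles happen to be correct.

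It is convenient to measure both endpoints outwards. Let $q_\theta^\pm(x)$ be the conditional $(1-\alpha/2)$-quantile of $\pm Y$, so that the oracle band is $C_\theta(x)=[-q_\theta^-(x),q_\theta^+(x)]$. Let $f_\theta^\pm(x)=f_\theta(\pm q_\theta^\pm(x)\mid x)$ be the densities at its endpoints. For pairs of functions $a=(a^-,a^+)$ and $b=(b^-,b^+)$, put
\begin{align*}
\ip ab_\theta=\sum_\pm\E\big[f_\theta^\pm(X)a^\pm(X)b^\pm(X)\big],\qquad \|a\|_\theta^2=\ip aa_\theta .
\end{align*}
Moving the endpoints outwards by a small amount $a$ increases coverage by about $\ip a1_\theta$. With $\nabla$ denoting the gradient in $\theta$, define
\begin{align}\label{eq:psi}
\begin{split}
\xi_\theta(x,y)&=\one\{y\notin C_\theta(x)\}-\alpha,\qquad g_\theta=\ip{\nabla q_\theta}1_\theta,\\
\psi_\theta&=\xi_\theta-g_\theta'I_\theta^{-1}\dot\ell_\theta,\qquad\qquad \sigma_\theta^2=\alpha(1-\alpha)-g_\theta'I_\theta^{-1}g_\theta .
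\end{split}
\end{align}
We will see that $\psi_\theta$ is the part of the miscoverage indicator orthogonal to the score, and that $\sigma_\theta^2$ is its variance.

The following informal calculation motivates the method. Let $\hat\theta$ be the maximum likelihood estimator and let $G$ be standard Gaussian. The band $C_{\hat\theta}$ misses a fraction $\alpha+\sigma_\theta W/\sqrt n$ of the sample, where $W$ is approximately distributed as $G$. If the distribution is tilted slightly in the direction $\psi_\theta$, then $W$ behaves like $G+h$ and the band undercovers by $h\sigma_\theta/\sqrt n$. A correction that adds coverage $\sigma_\theta T(W)/\sqrt n$ must therefore satisfy
\begin{align}\label{eq:gauss}
\E\,T(G+h)\ge h\qquad\text{for all }h\in\R .
\end{align}
Conformal prediction uses $T(z)=z$. But $e^{u-1}\ge u$ for all $u$, so \eqref{eq:gauss} also holds for
\begin{align}\label{eq:T}
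T_\lambda(z)=\frac1{e\lambda}\exp\Big(\lambda z-\frac{\lambda^2}2\Big),\qquad\lambda>0,
\end{align}
and $\E\,T_1(G)^2$ is only $1/e$. To implement a rule $T$, we lower the nominal miscoverage of a conformal method by $\sigma_\theta v(W)/\sqrt n$, where $v(z)=T(z)-z$. This quantity may be negative.

\begin{definition}[safe function]
A function $v:\R\to\R$ is safe if it is Lipschitz, has finite total variation $\|v\|_\TV$, and satisfies $\E\,v(G+h)\ge0$ for every $h\in\R$.
\end{definition}

Given a safe $v$ and numbers $B,\tilde\sigma>0$, define for $b\in[-B,B]^N$, with mean $\bar b$,
\begin{align}\label{eq:level}
\begin{split}
V(b)&=\begin{cases}v(\sqrt N\,\bar b/\tilde\sigma),&\text{if }N^{-1}\sum_i(b_i-\bar b)^2\ge\tilde\sigma^2+3B\tilde\sigma/\sqrt N,\\ \|v\|_\infty,&\text{otherwise},\end{cases}\\
a(b)&=\alpha-\frac{\tilde\sigma V(b)}{\sqrt N}-\frac{B\|v\|_\TV}N .
\end{split}
\end{align}
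Algorithm~\ref{alg} applies this level to an estimate of $\psi_\theta$ obtained from a small pilot sample. The remaining data are used both for fitting and for calibration. The fit is Le Cam's one-step estimator \cite{vaart1998}, and refitting at the test point is avoided by a stability margin, as in \cite{ndiaye2022}.

The conformity score is specified by scale functions $w_\theta^\pm(x)$. We take these to be bounded, bounded away from zero, and Lipschitz in $\theta$, uniformly in $x$. CQR has $w^\pm=1$, CQR-r has $w^\pm=q^++q^-$, and CQR-m uses the distances from the median to the two endpoints. We write $L=\sup|\nabla q^\pm_\theta(x)|/\inf w^\pm_\theta(x)$, and $[\,\cdot\,]_B$ for projection onto the centered ball of radius $B$.

\begin{algorithm}[!htb]
\KwInput{data $Z_1,\dots,Z_n$; level $\alpha$; scale functions $w$; a safe function $v$.}
\KwProcedure{}
set $m=\lceil n^{2/3}\rceil$, $\cI_1=\{1,\dots,m\}$, $\cI_2=\{m+1,\dots,n\}$, $N=|\cI_2|+1$, $B=e^{\sqrt{\log n}}$\;
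if $\|v\|_\infty/\sqrt N+B\|v\|_\TV/N>\min\{\alpha,1-\alpha\}/2$, replace $v$ by $0$\;
on $\cI_1$, compute the maximum likelihood estimate $\tilde\theta$, the average $\tilde I$ of $\dot\ell_{\tilde\theta}\dot\ell_{\tilde\theta}'$, and the average $\tilde g$ of $\sum_\pm f^\pm_{\tilde\theta}\nabla q^\pm_{\tilde\theta}$\;
with $\tilde I^\dagger$ the pseudo-inverse, set $\tilde J=[\tilde I^\dagger\dot\ell_{\tilde\theta}]_B$, $\tilde\psi=[\xi_{\tilde\theta}-\tilde g'\tilde I^\dagger\dot\ell_{\tilde\theta}]_B$, and $\tilde\sigma^2=\max\{\alpha(1-\alpha)-\tilde g'\tilde I^\dagger\tilde g-n^{-1/4},\,n^{-1/4}\}$\;
let $\check\theta$ be the projection of $\tilde\theta+N^{-1}\sum_{i\in\cI_2}\tilde J(Z_i)$ onto $\Theta$\;
compute the scores $E_i=\max_\pm\{(\pm Y_i-q^\pm_{\check\theta}(X_i))/w^\pm_{\tilde\theta}(X_i)\}$ for $i\in\cI_2$\;
compute $\hat\alpha=\inf_{|b|\le B}a(\tilde\psi(Z_{m+1}),\dots,\tilde\psi(Z_n),b)$ from \eqref{eq:level}\;
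let $\hat\tau$ be $2LB/N$ plus the $\lceil(1-\hat\alpha)N\rceil$-th smallest score ($+\infty$ if there is none).

\KwOutput{the band with outward endpoints $q^\pm_{\check\theta}+\hat\tau w^\pm_{\tilde\theta}$ (their midpoint where they cross).}
\caption{Conformal quantile regression at a data-dependent level}
\label{alg}
\end{algorithm}

We use three choices of $v$. The choice $v=0$ gives ordinary conformal quantile regression, asymptotically without data splitting. The choice $v_+(z)=\min\{(-z)_+,\log n\}$ approximates $T(z)=z_+$, which widens the band but does not shrink it. The third is a truncation of \eqref{eq:T}:
\begin{align}\label{eq:vlambda}
v_\lambda(z)=\min\{T_\lambda(z)-z,\,K\}+\eta,\qquad K=T_\lambda(\lambda+2s),\qquad\eta=e^{-s^2/2}+1/K,
\end{align}
with $s=(\log n)^{1/4}$. Here $\lambda$ is either fixed or equal to $\lambda_n=\sqrt{\log n}-3s$. In both cases Lemma~\ref{lem:safe} shows that $v_\lambda$ is safe for large $n$. For the remaining $n$ we replace it by zero.

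\section{Theoretical analysis}

Coverage does not depend on the model being correct.

\begin{theorem}\label{thm:valid}
Suppose that $\Theta$ is compact and convex and that $L<\infty$. For every $n$ and every safe $v$, Algorithm~\ref{alg} is i.i.d.-valid. If $v\ge0$, it is exchangeably valid.
\end{theorem}

For the efficiency results, the data are i.i.d.\ from $P_\theta$, with $\theta$ in the interior of the compact convex set $\Theta$. We assume the following for some $c>0$.

\begin{assumption}[regular quantiles]\label{as:q}
The density $f_\theta(y\mid x)$ is positive, and it is bounded and Lipschitz in $(\theta,y)$ uniformly in $x$. The functions $q^\pm_\theta(x)$ and their first two derivatives in $\theta$ are uniformly bounded, and $f_\theta^\pm(x)\ge c$.
\end{assumption}

\begin{assumption}[smooth likelihood]\label{as:l}
The log-density is three times continuously differentiable in $\theta$, and $\dot\ell_\theta$ is continuous in $y$. The derivatives of orders one to three are bounded by a function $M(x,y)\ge1+|y|$ with $\sup_\theta\E_\theta\exp(M^c)<\infty$.
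\end{assumption}

\begin{assumption}[identifiability]\label{as:i}
For all $\theta,t\in\Theta$, $\mathrm{KL}(P_\theta\,\|\,P_t)\ge c|\theta-t|^2$.
\end{assumption}

These assumptions imply $\sigma_\theta>0$. We first ask how far a valid band must move from the maximum likelihood band. Identify a band $C$ with the set $\{(x,y):y\in C(x)\}$, and put
\begin{align*}
\Delta_n=P_\theta\big(\hat C_n\,\triangle\,C_{\hat\theta}\big).
\end{align*}
This is the probability, given the two bands, that they disagree about a new observation. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

\begin{theorem}\label{thm:distance}
Under Assumptions~\ref{as:q}--\ref{as:i}, the following hold at every interior $\theta$.
\begin{enumerate}[(a)]
\item Every exchangeably valid sequence of bands satisfies, for $1\le p<\infty$,
\begin{align*}
\liminf_{n\to\infty}\sqrt n\,\|\Delta_n\|_p\ge\sigma_\theta\|G_+\|_p .
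\end{align*}
\item Every i.i.d.-valid sequence of bands satisfies, for $1<p<\infty$,
\begin{align*}
\liminf_{n\to\infty}\sqrt n\,\|\Delta_n\|_p\ge\sigma_\theta\sqrt{\frac{p-1}e},\qquad\text{and}\qquad
\liminf_{n\to\infty}\sqrt{n\log n}\;\E\Delta_n\ge\frac{\sigma_\theta}e .
\end{align*}
\item For any scale functions, Algorithm~\ref{alg} attains these three bounds as limits, with $v=v_+$, $v=v_{1/\sqrt{p-1}}$ and $v=v_{\lambda_n}$, respectively. With $v=0$, the limit of $\sqrt n\|\Delta_n\|_p$ is $\sigma_\theta\|G\|_p$.
\end{enumerate}
\end{theorem}

The same separation of rates holds for the Lebesgue measure of the symmetric difference, which is the criterion of \cite{sesia2020}. The proof shows that the band with $v=v_{\lambda_n}$ satisfies
\begin{align}\label{eq:leb}
\E\,\mathrm{Leb}\big(\hat C_n(X_{n+1})\,\triangle\,C_{\hat\theta}(X_{n+1})\big)=O\big((n\log n)^{-1/2}\big).
\end{align}
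Its expected distance from the oracle therefore equals that of the maximum likelihood band up to $o(n^{-1/2})$. For any exchangeably valid band, the left side of \eqref{eq:leb} is at least of order $n^{-1/2}$, by part (a) and the boundedness of the density.

We next bound the error relative to the oracle itself, without presuming that a good band stays near $C_{\hat\theta}$. The interval score \cite{gneiting2007} of $[l,u]$ at $y$ is
\begin{align*}
(u-l)+\frac2\alpha(l-y)_++\frac2\alpha(y-u)_+ .
\end{align*}
It is proportional to the sum of the two pinball losses used in quantile regression, and the oracle minimizes its expectation. Let $R_n(\theta)$ be the expected score of $\hat C_n$ minus that of $C_\theta$. Define
\begin{align*}
A_\theta=\frac1\alpha\operatorname{tr}\big(I_\theta^{-1}\ip{\nabla q_\theta}{\nabla q_\theta'}_\theta\big),\qquad
\Pi_\theta=\frac{\sigma_\theta^2}{\alpha\ip11_\theta}.
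\end{align*}
The maximum likelihood band has $nR_n(\theta)\to A_\theta$. We call a sequence of bands \emph{tight} if its coverage under $P_\theta$ is $1-\alpha+o(n^{-1/2})$ for every interior $\theta$.

\begin{theorem}\label{thm:score}
Suppose that Assumptions~\ref{as:q}--\ref{as:i} hold, and consider any row of the following table.
\begin{center}
\begin{tabular}{l|c|c}
\hline
Class of bands&$\kappa$&$v$\\\hline
i.i.d.-valid and tight&$1$&$0$\\
exchangeably valid&$1/2$&$v_+$\\
i.i.d.-valid&$1/e$&$v_1$\\\hline
\end{tabular}
\end{center}
\begin{enumerate}[(a)]
\item For every sequence of bands in the class, and every continuously differentiable probability density $\pi$ with compact support in the interior of $\Theta$,
\begin{align*}
\liminf_{n\to\infty}\int nR_n(\theta)\,\pi(\theta)\,d\theta\ge\int(A_\theta+\kappa\Pi_\theta)\,\pi(\theta)\,d\theta .
\end{align*}
If $d=0$, this holds without the integrals.
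\item Algorithm~\ref{alg} with the indicated $v$ belongs to the class. Uniformly on compact subsets of the interior of $\Theta$, it satisfies
\begin{align}\label{eq:rho}
nR_n(\theta)\to A_\theta+\kappa\,\rho_\theta(w)\,\Pi_\theta,\qquad
\rho_\theta(w)=\frac{\ip11_\theta\ip{w_\theta}{w_\theta}_\theta}{\ip{w_\theta}1_\theta^2}.
\end{align}
Here $\rho_\theta(w)\ge1$, with equality exactly when $w_\theta^+(X)$ and $w_\theta^-(X)$ are almost surely the same constant. In particular, the CQR score attains the bound in (a).
\end{enumerate}
\end{theorem}

Concentrating $\pi$ near a point shows that $A_\theta+\kappa\Pi_\theta$ is the local asymptotic minimax risk in each class. The lower bounds allow any conformity score, any use of the covariates and any reuse of the data. The proofs are in Appendix~\ref{sec:proofs}. The lower bounds use a change of measure in the manner of Chapman and Robbins \cite{chapman1951} and Barankin \cite{barankin1949}, with the coverage inequality in place of unbiasedness, and the integration by parts behind the van Trees inequality \cite{gill1995}.

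The closest earlier efficiency result is that of Burnaev and Vovk \cite{burnaev2014}. They showed that conformalized ridge regression differs from the Bayesian interval by an asymptotically Gaussian term of order $n^{-1/2}$, which corresponds to the case $v=0$ of Theorem~\ref{thm:distance}. Convergence rates for CQR appear in \cite{yao2025,isaev2026}, lower bounds for fixed-score and split calibration in \cite{isaev2026,zhang2026}, and the expected interval score of split CQR for a given fit in \cite{breakeven2026}. Optimal expected size among exchangeably valid methods is studied in \cite{hoff2023,tibshirani2026}. The idea that i.i.d.\ validity leaves room to improve on conformal prediction is developed by Vovk \cite{vovk2025a,vovk2025b}. He constructs predictors that dominate conformal ones, and a factor $e$ already appears in his comparison of the attainable $p$-values. To our knowledge, neither the sharp bounds at a fixed level $\alpha$ nor the separation of rates was known.

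\section{Comparison in Gaussian models}

The numbers in this section are limits computed from the formulas above. Suppose that $\mathcal X\subset\R^k$ is bounded, that $\E XX'$ is nonsingular, and that $Y=\beta'X+\varsigma(X)\epsilon$, with independent standard Gaussian noise $\epsilon$. Assumptions~\ref{as:q}--\ref{as:i} hold if $\log\varsigma$ is an unknown constant or an unknown linear function. Let $\varphi$ be the standard Gaussian density and $z$ its $(1-\alpha/2)$-quantile.

\subsection{Choice of conformity score}

Both CQR-m and CQR-r have $w^\pm\propto\varsigma$, while $f^\pm=\varphi(z)/\varsigma$. Hence
\begin{align*}
\rho_\theta(w)=\E[\varsigma(X)]\;\E[1/\varsigma(X)].
\end{align*}
This exceeds one whenever the noise is heteroscedastic, and it can be arbitrarily large. Rescaling puts most of the correction where the density is low, and coverage is most expensive there. The ranking agrees with the one observed in \cite{sesia2020}, although that study measured width and ours concerns the interval score.

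\subsection{Choice of calibration rule}

Split CQR, with maximum likelihood on a fraction $\gamma$ of the data and calibration on the rest, satisfies
\begin{align}\label{eq:split}
nR_n(\theta)\to\frac1\gamma\left(A_\theta-\frac{g_\theta'I_\theta^{-1}g_\theta}{\alpha\ip11_\theta}\right)+\frac1{1-\gamma}\cdot\frac{1-\alpha}{\ip11_\theta};
\end{align}
see the end of Appendix~\ref{sec:proofs}. Take the homoscedastic model with true variance one. Then
\begin{align*}
A_\theta=(2k+z^2)\varphi(z)/\alpha,\qquad\ip11_\theta=2\varphi(z),\qquad\sigma_\theta^2=\alpha(1-\alpha)-2z^2\varphi(z)^2 .
\end{align*}
At $\alpha=0.1$, the best split has $\gamma/(1-\gamma)\approx0.69\sqrt k$. It lies in the range $[0.7,0.9]$ recommended in \cite{sesia2020} for $k$ between about $12$ and $170$; see \cite{das2026} for a study of splitting under the length criterion. Table~\ref{tab} compares this method with the optimal ones.

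\begin{table}[!htb]
\centering
\begin{tabular}{l|c|c}
\hline
Method&Validity&$\lim nR_n-A_\theta$\\\hline
Split CQR, best $\gamma$&exchangeable&$1.57+6\sqrt k$\\
Algorithm~\ref{alg}, $v=0$&exchangeable&$1.57$\\
Algorithm~\ref{alg}, $v=v_+$&exchangeable&$0.79$\\
Algorithm~\ref{alg}, $v=v_1$&i.i.d.&$0.58$\\\hline
\end{tabular}
\caption{Price of validity in the homoscedastic Gaussian linear model, with $\alpha=0.1$. Here $A_\theta\approx2.06k+2.79$. The last three rows are optimal in the classes of Theorem~\ref{thm:score}.}
\label{tab}
\end{table}

\section{Conclusion}

In a regular model, the price of distribution-free coverage is governed by the variance of the part of the miscoverage indicator that the score does not explain. The ordinary conformal correction pays this price in full. The best exchangeably valid method pays one half of it in interval score, and the best i.i.d.-valid method pays a fraction $1/e$. In expected distance from the maximum likelihood band, the two kinds of validity lead to different rates.

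These gains have limits. They concern accuracy, and the bands with $v_+$ and $v_1$ are wider on average than CQR by a term of order $n^{-1/2}$. The band with $v_{\lambda_n}$ makes rare large corrections, so it is suited to the first moment only. Outside the model, all three bands remain valid and $\hat\alpha\to\alpha$, but they can be less accurate than CQR. We have also made no attempt to optimize the finite-sample margins in \eqref{eq:level}. Sharper margins, and an extension to black boxes fitted at nonparametric rates, are natural next steps.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Finite-sample coverage}

We use the Berry--Esseen inequality with constant $1/2$ \cite{korolev2012}. The standardized sum of $N$ i.i.d.\ variables with variance $\nu^2>0$ and third absolute central moment $\mu_3$ is within $\mu_3/(2\nu^3\sqrt N)$ of $G$ in Kolmogorov distance. For variables in $[-B,B]$ we have $\mu_3\le2B\nu^2$. Let $S$ be an affine function of their sum, and let $S^*$ be Gaussian with the same mean and variance. Integration by parts gives, for continuous $u$ of finite variation,
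\begin{align}\label{eq:BE}
|\E u(S)-\E u(S^*)|\le\frac{B\|u\|_\TV}{\nu\sqrt N}.
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Condition on the pilot sample. The $N$ points indexed by $\cI_2\cup\{n+1\}$ remain exchangeable, and they remain i.i.d.\ if the data are. Put $b=(\tilde\psi(Z_{m+1}),\dots,\tilde\psi(Z_{n+1}))$. Since $\tilde\sigma\le1$, the second step of the algorithm ensures $0<\hat\alpha\le a(b)<1$.

Add the term $\tilde J(Z_{n+1})$ to the sum defining $\check\theta$. The resulting estimate is symmetric in the $N$ points and lies within $B/N$ of $\check\theta$. The $N$ scores $E_i^*$ computed from it are each within $LB/N$ of those computed from $\check\theta$. If $Y_{n+1}$ is not covered, then $E^*_{n+1}$ strictly exceeds at least $\lceil(1-\hat\alpha)N\rceil$ of the other scores, so
\begin{align*}
\mathfrak p:=N^{-1}\#\{i:E_i^*\ge E^*_{n+1}\}\le\hat\alpha\le a(b).
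\end{align*}
Given the unordered collection of the $N$ points, $a(b)$ is fixed and $\mathfrak p$ is stochastically at least uniform. The miscoverage is thus at most $\E a(b)$. If $v\ge0$, then $a(b)\le\alpha$, which proves the second claim.

For the first claim it suffices to show $\E V(b)\ge-B\|v\|_\TV/(\tilde\sigma\sqrt N)$. Let $\mu$ and $\nu^2$ be the mean and variance of the i.i.d.\ entries of $b$.

Suppose $\nu\ge\tilde\sigma$. We have $V(b)\ge v(S)$ for $S=\sqrt N\bar b/\tilde\sigma$. The variance of $S^*$ is at least one, so its law is a mixture of the laws of $G+h$ and $\E v(S^*)\ge0$. Now apply \eqref{eq:BE}.

Suppose $\nu<\tilde\sigma$. The empirical variance is at most $N^{-1}\sum_i(b_i-\mu)^2$, which has mean $\nu^2$ and variance at most $4B^2\nu^2/N$. By Chebyshev's inequality, the first case in \eqref{eq:level} has probability at most $4/9$. Hence $\E V(b)\ge(5/9-4/9)\|v\|_\infty\ge0$.
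\end{proof}

\begin{lemma}\label{lem:safe}
Suppose $\lambda,s>0$, $\lambda s\ge1$ and $e^{\lambda s}\ge2e\lambda(\lambda+2s)$. Then the function \eqref{eq:vlambda} is safe, with $\|v_\lambda\|_\infty\le2K$, $\|v_\lambda\|_\TV\le3K$ and $\mathrm{Lip}(v_\lambda)\le1+2\lambda K$. Moreover,
\begin{align}\label{eq:envelope}
|z+v_\lambda(z)|\le\min\{T_\lambda(z),2K\}+(|z|-K)_++\eta .
\end{align}
\end{lemma}

\begin{proof}
Write $T=T_\lambda$, $z_0=\lambda+2s$ and $v^\circ=v_\lambda-\eta$. The convex function $T(z)-z$ has minimum $-\lambda/2$. The hypotheses give $K=T(z_0)\ge2z_0\ge4$ and $T(0)\le K/2$. Since $T(z)/z$ increases for $z\ge1/\lambda$, we have $T(z)\ge2z$ for all $z\ge z_0$. In particular, $T\le2K$ wherever $T(z)-z\le K$. The three norm bounds follow. Inequality \eqref{eq:envelope} follows from $z+v^\circ(z)=\min\{T(z),K+z\}$.

It remains to prove $\E v^\circ(G+h)\ge-\eta$. We use $(z-t)_+\le z^2/(4t)$ for $t>0$. If $h\le0$, then $v^\circ(z)\ge\min\{-z,K\}$ gives $\E v^\circ(G+h)\ge-\E(G-K)_+\ge-1/K$. If $h\ge z_0$, then $v^\circ(G+h)\ge z_0\ge\lambda/2$ with probability at least $1/2$, while $v^\circ\ge-\lambda/2$ everywhere. The expectation is then nonnegative.

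Finally, let $0\le h\le z_0$. Considering the two signs of $z$ separately gives
\begin{align*}
v^\circ(z)\ge\min\{T(z),K\}-z-(-z-K/2)_+ .
\end{align*}
Thus $\E v^\circ(G+h)\ge r(h)-h-1/K$, where $r(h)=\E\min\{T(G+h),K\}$ is nondecreasing. With $\Phi$ the distribution function of $G$,
\begin{align*}
r(h)\ge\E\big[T(G+h)\one\{G+h\le z_0\}\big]=\frac{e^{\lambda h}}{e\lambda}\,\Phi(2s-h).
\end{align*}
For $h\le s$, this is at least $h\Phi(s)\ge h-s\Phi(-s)\ge h-e^{-s^2/2}$. For $s\le h\le z_0$, we have $r(h)\ge r(s)\ge e^{\lambda s}/(2e\lambda)\ge z_0\ge h$.
\end{proof}

\subsection{Expansions under the model}

From now on we drop the subscript for the true parameter $\theta$. We write $Pu$ for the integral of $u$, holding fitted quantities fixed, and $\PP_n$ and $\PP^{(2)}$ for averages over the full sample and over $\cI_2$. Put $J=I^{-1}\dot\ell$. The letter $C$ without a subscript denotes a finite constant that may change from line to line.

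An event is \emph{negligible} if its probability is $O(n^{-j})$ for every $j$. We write $S_n=\Op(r_n)$ if $\{|S_n|>n^\varepsilon r_n\}$ is negligible for every $\varepsilon>0$. All estimates in this subsection are uniform over compact sets of interior $\theta$. Negligible events can be ignored in the expectations below, because the variables concerned have moments bounded by powers of $n$. In particular, $|\hat\tau|\le C(1+\max_i|Y_i|)$ for large $n$, since $\hat\alpha\ge\alpha/2$. Note also that $B=n^{o(1)}$, while $\{CM>B\}$ is negligible.

Assumption~\ref{as:q} and Taylor's theorem give
\begin{align}\label{eq:cover}
P(C_t)=1-\alpha+g'(t-\theta)+O(|t-\theta|^2).
\end{align}
Let $u$ be bounded by a power of $M$. Integrating $\nabla f_t=\dot\ell_tf_t$ along a segment and using Fubini's theorem shows that $t\mapsto P_tu$ is Lipschitz. Applying this again to $u\dot\ell$ gives
\begin{align*}
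P_tu-Pu=(t-\theta)'P(u\dot\ell)+O(|t-\theta|^2).
\end{align*}
Taking $u=1$, $u=\dot\ell_t$ and $u=\xi_t$, and using $P_t\xi_t=0$ and \eqref{eq:cover}, we obtain
\begin{align}\label{eq:identities}
P\dot\ell=0,\qquad P\dot\ell_t=-I(t-\theta)+O(|t-\theta|^2),\qquad P(\xi\dot\ell)=g .
\end{align}
Consequently $P\psi=0$, $P(\psi\dot\ell)=0$, and $P\psi^2=P(\psi\xi)=\sigma^2$. The maps $I_\theta$ and $g_\theta$ are Lipschitz, and the eigenvalues of $I_\theta$ are at least $2c$ by Assumption~\ref{as:i}. Since $\psi$ jumps at the oracle endpoints and $f>0$, the continuous function $\sigma_\theta$ is positive.

Rosenthal's inequality on a grid of mesh $1/n$, with the envelope $M$ between grid points, gives $\sup_t|(\PP_n-P)u_t|=\Op(n^{-1/2})$ for $u_t=\dot\ell_t$, $\nabla\dot\ell_t$ and $\dot\ell_t\dot\ell_t'$. Assumption~\ref{as:i} implies
\begin{align*}
c|\hat\theta-\theta|^2\le(\PP_n-P)\log(f_{\hat\theta}/f_\theta)\le|\hat\theta-\theta|\sup_t|(\PP_n-P)\dot\ell_t| .
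\end{align*}
Expanding the score equation now yields
\begin{align}\label{eq:mle}
\hat\theta-\theta=\PP_nJ+\Op(n^{-1})=\Op(n^{-1/2}).
\end{align}

For each choice of $v$ in Section~\ref{sec:method},
\begin{align}\label{eq:delta}
\delta_n:=B\big(1+\|v\|_\infty+\|v\|_\TV+\mathrm{Lip}(v)\big)/\sqrt n=o(1/\log n).
\end{align}
Indeed, $K\to\infty$ and $K=n^{o(1)}$ for fixed $\lambda$. For $\lambda=\lambda_n$ and large $n$, we have $K=n^{1/2-o(1)}$ and $K\le\sqrt n\exp\{-(\log n)^{3/4}\}$. In particular, the algorithm does not replace $v$ by zero once $n$ is large.

\begin{lemma}\label{lem:expand}
Let $W=\sum_{i\in\cI_2}\tilde\psi(Z_i)/(\tilde\sigma\sqrt N)$. Then
\begin{align*}
\check\theta-\hat\theta=\Op(n^{-2/3}),\qquad W=\sqrt n\,\PP_n\psi/\sigma+\Op(n^{-1/6}).
\end{align*}
Given the pilot sample, $W$ has mean $\Op(n^{-1/6})$ and variance $1+\Op(n^{-1/4})$. If \eqref{eq:delta} holds, then outside a negligible event $\hat\tau=o(1)$ and
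\begin{align}\label{eq:tau}
\sqrt n\,\ip w1\,\hat\tau=(1+o(1))\,\sigma\{W+v(W)\}+o(1/\log n),
\end{align}
where the $o(\cdot)$ terms are bounded by deterministic sequences.
\end{lemma}

\begin{proof}
Applied to the pilot sample, the preceding estimates and Hoeffding's inequality show that $\tilde\theta-\theta$, $\tilde I-I$ and $\tilde g-g$ are $\Op(n^{-1/3})$. Clipping at $B$ then changes moments by less than any power of $1/n$. By \eqref{eq:cover} and \eqref{eq:identities},
\begin{align*}
P\tilde J=-(\tilde\theta-\theta)+\Op(n^{-2/3}),\qquad
P\tilde\psi=(\tilde g-g)'(\tilde\theta-\theta)+\Op(n^{-2/3})=\Op(n^{-2/3}).
\end{align*}
Also, $P|\tilde J-J|^2=\Op(n^{-2/3})$, while $P|\tilde\psi-\psi|^2$ and $P|\tilde\psi^2-\psi^2|$ are $\Op(n^{-1/3})$. Rosenthal's inequality, conditional on the pilot, gives
\begin{align*}
\check\theta-\theta=\PP^{(2)}J+\Op(n^{-2/3}),\qquad\PP^{(2)}\tilde\psi=\PP^{(2)}\psi+\Op(n^{-2/3}).
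\end{align*}
Replacing $\PP^{(2)}$ by $\PP_n$ on the right costs $\Op(\sqrt m/n)=\Op(n^{-2/3})$. Since $\tilde\sigma^2=\sigma^2-n^{-1/4}+\Op(n^{-1/3})$, the assertions about $\check\theta$ and $W$ follow.

The empirical variance in \eqref{eq:level} is $\sigma^2+\Op(n^{-1/3})$, uniformly in the last coordinate $b$. Outside a negligible event, the first case of \eqref{eq:level} therefore applies for every $b$. Hence $u:=\alpha-\hat\alpha+\PP^{(2)}\tilde\psi$ satisfies
\begin{align}\label{eq:u}
\sqrt N\,u=\tilde\sigma\{W+v(W)\}+O(\delta_n),\qquad u=o(1).
\end{align}

Let $C_{t,\tau}$ be the band with outward endpoints $q_t+\tau w_{\tilde\theta}$. Simultaneously for $t\in\Theta$ and $\tau$ in a fixed small neighborhood of zero,
\begin{align}\label{eq:osc}
(\PP^{(2)}-P)(\one_{C_{t,\tau}}-\one_{C_\theta})=\Op\Big(\sqrt{(|t-\theta|+|\tau|)/n}+1/n\Big).
\end{align}
On a grid of mesh $1/n$, this follows from Bernstein's inequality conditional on the pilot. Any other band lies between two grid bands whose probabilities differ by $O(1/n)$, which gives \eqref{eq:osc} in general. Moreover,
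\begin{align}\label{eq:cover2}
P(C_{t,\tau})=1-\alpha+g'(t-\theta)+\tau\ip{w_{\tilde\theta}}1+O(|t-\theta|^2+\tau^2).
\end{align}
Put $t=\check\theta$, and use $\psi=\xi-g'J$ and $\sqrt{|\tau|/n}\le n^{-1/4}|\tau|+n^{-3/4}$. We get
\begin{align*}
\PP^{(2)}(C_{\check\theta,\tau})-(1-\hat\alpha)=\tau\ip w1-u+O(\tau^2)+\Op\big(n^{-1/4}|\tau|+n^{-2/3}\big).
\end{align*}
The left side is nondecreasing in $\tau$, and $\hat\tau-2LB/N$ is the first point at which it reaches a level of size $O(1/n)$. Since $\ip w1$ is bounded away from zero,
\begin{align*}
\ip w1\hat\tau=u+O(u^2)+\Op\big(n^{-1/4}|u|+n^{-2/3}\big).
\end{align*}
Together with \eqref{eq:u}, this proves \eqref{eq:tau}.
\end{proof}

\subsection{Consequences of validity}

For an arbitrary band, put $U_n=\sqrt n\{P(\hat C_n)-P(C_{\hat\theta})\}$, so that $|U_n|\le\sqrt n\Delta_n$. Let $\chi$ be a bounded function with $P\chi=0$ and $P\chi^2=1$. By truncating and standardizing $\psi$, we can make $P(\psi\chi)$ arbitrarily close to $\sigma$. For $h>0$ and large $n$, the measure $dQ=(1+h\chi/\sqrt n)\,dP$ is a probability measure. The likelihood ratio $\Lambda_n=dQ^n/dP^n$ satisfies, for fixed $h$ and $r\ge1$,
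\begin{align}\label{eq:LR}
\E\Lambda_n^r=\Big(1+\frac{r(r-1)h^2}{2n}+O(n^{-3/2})\Big)^n\to e^{r(r-1)h^2/2}.
\end{align}
These moments are bounded uniformly for bounded $h$. Expectations continue to be taken under $P$.

\begin{lemma}\label{lem:force}
\begin{enumerate}[(a)]
\item If $\hat C_n$ is i.i.d.-valid, then, uniformly for bounded $h$,
\begin{align*}
\E\big[\Lambda_n(U_n+h\|\chi\|_\infty\Delta_n)\big]\ge hP(\psi\chi)-O(n^{-1/4}).
\end{align*}
\item Suppose that $\hat C_n$ is exchangeably valid and $\Delta_n\to0$ in probability. Put $W_n=\sqrt n\,\PP_n\psi/\sigma$. For every smooth, compactly supported $\omega\ge0$,
\begin{align*}
\liminf_{n\to\infty}\E[\omega(W_n)U_n]\ge\sigma\,\E[G\omega(G)].
\end{align*}
The same holds along any subsequence on which $\Delta_n\to0$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:cover} and \eqref{eq:mle},
\begin{align*}
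\sqrt n\{Q(C_{\hat\theta})-(1-\alpha)\}=\sqrt n\,g'\PP_nJ-hP(\xi\chi)+\Op(n^{-1/2}).
\end{align*}
Multiply by $\Lambda_n$ and take expectations. Since $\sqrt n\,QJ=hP(J\chi)$, the result is $-hP(\psi\chi)+O(n^{-1/4})$, where the remainder is controlled by Cauchy--Schwarz. Validity under $Q$ says that $\E[\Lambda_nQ(\hat C_n)]\ge1-\alpha$. Subtract, and use $\sqrt n\{Q(\hat C_n)-Q(C_{\hat\theta})\}\le U_n+h\|\chi\|_\infty\Delta_n$.

(b) The weight $\omega(W_n+\psi(Z_{n+1})/(\sigma\sqrt n))$ is a symmetric function of the $n+1$ observations. Unless it vanishes almost surely, reweighting $P^{n+1}$ by it gives an exchangeable law. In either case,
\begin{align*}
\E\Big[\omega\Big(W_n+\frac{\psi(Z_{n+1})}{\sigma\sqrt n}\Big)\big\{\one_{\hat C_n}(Z_{n+1})-(1-\alpha)\big\}\Big]\ge0 .
\end{align*}
Expand $\omega$ to first order, integrate over $Z_{n+1}$, and multiply by $\sqrt n$:
\begin{align*}
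\E\big[\omega(W_n)\sqrt n\{P(\hat C_n)-(1-\alpha)\}\big]\ge-\sigma^{-1}\E\big[\omega'(W_n)P(\psi\one_{\hat C_n})\big]-O(n^{-1/2}).
\end{align*}
The bounded variable $P(\psi\one_{\hat C_n})$ converges in probability to $P(\psi\one_{C_\theta})=-\sigma^2$. The right side thus tends to $\sigma\E\omega'(G)=\sigma\E[G\omega(G)]$. The left side equals $\E[\omega(W_n)U_n]+\E[\omega(W_n)\sqrt n\,g'\PP_nJ]+o(1)$. Its second term tends to zero, because $\sqrt n\,\PP_nJ$ is bounded in $L^2$ and converges jointly with $W_n$ to an independent centered Gaussian vector.
\end{proof}

\subsection{The efficiency bounds}

\begin{proof}[Proof of Theorem~\ref{thm:distance}]
Let $p'$ be the exponent conjugate to $p$.

(a) It suffices to consider subsequences on which $\sqrt n\|\Delta_n\|_p$ is bounded. By Lemma~\ref{lem:force}(b) and H\"older's inequality,
\begin{align*}
\|\omega(G)\|_{p'}\liminf\sqrt n\|\Delta_n\|_p\ge\sigma\E[G\omega(G)].
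\end{align*}
The supremum of $\E[G\omega(G)]/\|\omega(G)\|_{p'}$ over the permitted $\omega$ is $\|G_+\|_p$.

(b) Lemma~\ref{lem:force}(a) implies
\begin{align}\label{eq:basic}
(\sqrt n+C)\,\E[\Lambda_n\Delta_n]\ge hP(\psi\chi)-O(n^{-1/4}).
\end{align}
For $p>1$, H\"older's inequality and \eqref{eq:LR} give
\begin{align*}
\liminf\sqrt n\|\Delta_n\|_p\ge P(\psi\chi)\,h\exp\Big\{-\frac{h^2}{2(p-1)}\Big\}.
\end{align*}
Take $h=\sqrt{p-1}$ and let $P(\psi\chi)$ tend to $\sigma$.

For $p=1$, fix $\varepsilon>0$ and take $h=\{(1+\varepsilon)\log n\}^{-1/2}$. Put $S=\sqrt n\,\PP_n\chi$. Then $\Lambda_n\le e^{hS}$, and $\Delta_n\le1$, so
\begin{align*}
\E[\Lambda_n\Delta_n]\le e\,\E\Delta_n+Q^n(S>1/h).
\end{align*}
Under $Q^n$, the variable $S$ has mean $h$ and variance $1+o(1)$. Bernstein's inequality bounds the last probability by $n^{-(1+\varepsilon)/2+o(1)}=o(h/\sqrt n)$. By \eqref{eq:basic},
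\begin{align*}
\liminf\sqrt{n\log n}\;\E\Delta_n\ge\frac{P(\psi\chi)}{e\sqrt{1+\varepsilon}} .
\end{align*}
Let $\varepsilon$ tend to zero and $P(\psi\chi)$ tend to $\sigma$.

(c) The bands $C_{\check\theta,\hat\tau}$ and $C_{\check\theta}$ are nested. Assumption~\ref{as:q} and Lemma~\ref{lem:expand} therefore give $\Delta_n=(1+o(1))\ip w1|\hat\tau|+\Op(n^{-2/3})$ outside a negligible event, and
\begin{align*}
\sqrt n\|\Delta_n\|_p=(1+o(1))\,\sigma\|W+v(W)\|_p+o(1/\log n).
\end{align*}
By the same lemma, $W$ converges to $G$ in law and has bounded moments of all orders. This settles the cases $v=0$ and $v=v_+$.

For $v=v_\lambda$ we use \eqref{eq:envelope}. Its last two terms have $L^r$ norm $O(1/K+\eta)=o(1/\lambda)$, for any $r\ge1$. For the first term, condition on the pilot and let $\mu,\nu^2$ be the conditional mean and variance of $W$. The function $\min\{T_\lambda,2K\}^r$ has total variation $(2K)^r$. Outside a negligible event, \eqref{eq:BE} bounds its conditional expectation at $W$ by
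\begin{align*}
\E\,T_\lambda(\mu+\nu G)^r+\frac{CK^rB}{\sqrt n}
=(e\lambda)^{-r}\exp\Big\{r\lambda\mu+\frac{r^2\lambda^2\nu^2-r\lambda^2}2\Big\}+\frac{CK^rB}{\sqrt n}.
\end{align*}
Lemma~\ref{lem:expand} gives $\lambda\mu=o(1)$ and $\lambda^2(\nu^2-1)=o(1)$. For fixed $\lambda$, it follows that
\begin{align}\label{eq:moments}
\limsup\|W+v_\lambda(W)\|_r\le(e\lambda)^{-1}e^{(r-1)\lambda^2/2}\qquad\text{for every }r\ge1 .
\end{align}
At $r=p$ and $\lambda=(p-1)^{-1/2}$, the right side is $\sqrt{(p-1)/e}$. For $\lambda=\lambda_n$ and $r=1$, we have $KB/\sqrt n=o(1/\lambda_n)$, so $\E|W+v_\lambda(W)|\le(1+o(1))/(e\sqrt{\log n})$. These upper bounds match (b), which applies by Theorem~\ref{thm:valid}. Finally, the left side of \eqref{eq:leb} is at most $C\,\E[|\hat\tau|+|\check\theta-\hat\theta|]$, so the same estimates prove \eqref{eq:leb}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
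Let $F^\pm(\cdot\mid x)$ be the conditional distribution function of $\pm Y$. A band with outward endpoints $\hat q^\pm$ has $R_n=\E\mathcal E$, where
\begin{align}\label{eq:excess}
\mathcal E=\frac2\alpha\sum_\pm\int\!\int_{q^\pm(x)}^{\hat q^\pm(x)}\big\{F^\pm(y\mid x)-F^\pm(q^\pm(x)\mid x)\big\}\,dy\,dP_X(x).
\end{align}
This follows by differentiating the expected score in each endpoint. The inner integral is nonnegative and grows as $\hat q^\pm(x)$ moves away from $q^\pm(x)$. By Assumption~\ref{as:q},
\begin{align}\label{eq:quad}
\alpha\mathcal E=\big\{1+O(\sup|\hat q-q|)\big\}\,\|\hat q-q\|_\theta^2 .
\end{align}

(b) For the three choices of $v$, Lemma~\ref{lem:expand} and \eqref{eq:mle} show that $\sqrt n(\check\theta-\theta,\hat\tau)$ converges in law to $(\zeta,\sigma T(G)/\ip w1)$. Here $\zeta\sim N(0,I^{-1})$ is independent of $G$, and $T(z)$ is $z$, $z_+$ or $T_1(z)$, respectively. In each case $\E T(G)^2=\kappa$. Fourth moments are bounded, by \eqref{eq:moments} in the last case. Hence \eqref{eq:quad} gives
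\begin{align*}
\alpha nR_n\to\E\Big\|\nabla q'\zeta+\frac{\sigma T(G)}{\ip w1}\,w\Big\|_\theta^2=\alpha A_\theta+\kappa\sigma^2\frac{\ip ww}{\ip w1^2}.
\end{align*}
This is \eqref{eq:rho}. The argument applies along any sequence of parameters converging to an interior point, which gives uniformity. The statement about $\rho_\theta(w)$ is the Cauchy--Schwarz inequality. Validity follows from Theorem~\ref{thm:valid}. When $v=0$, both limiting variables are centered, so \eqref{eq:cover2} gives tightness.

(a) Take any sequence of bands in the class. Let $\bar q^\pm(x)$ be the projection of $\hat q^\pm(x)$ onto the interval of radius $n^{-1/4}$ around $q^\pm_{\hat\theta}(x)$, and put $D=\sqrt n(\bar q-q_{\hat\theta})$. The pair of functions $D$ depends on the data and on any randomization, but not on $\theta$, and $|D|\le n^{1/4}$. Let $\Omega$ be the event $\sup|q_{\hat\theta}-q|\le n^{-1/4}/2$, whose complement is negligible. We proceed in three steps.

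\emph{(i) The risk splits into two terms.} On $\Omega$, the endpoint $\bar q$ lies between $q$ and $\hat q$, and it is within $2n^{-1/4}$ of $q$. By \eqref{eq:excess} and \eqref{eq:quad}, uniformly on the support of $\pi$,
\begin{align*}
\alpha nR_n(\theta)\ge(1-o(1))\,\E_\theta\|\sqrt n(q_{\hat\theta}-q_\theta)+D\|_\theta^2-o(1).
\end{align*}
By \eqref{eq:mle}, $\E_\theta\|\sqrt n(q_{\hat\theta}-q_\theta)\|^2_\theta\to\alpha A_\theta$, and the cross term equals
\begin{align*}
\frac2{\sqrt n}\,\E_\theta\Big[H(\theta)'\sum_{i=1}^n\dot\ell_\theta(Z_i)\Big]+o(1),\qquad H(\theta)=I_\theta^{-1}\ip{\nabla q_\theta}D_\theta .
\end{align*}
For fixed data, $H$ is bounded and Lipschitz in $\theta$, with constants $O(n^{1/4})$. Let $p_\theta=\prod_if_\theta(Y_i\mid X_i)$, so that $\nabla p_\theta=p_\theta\sum_i\dot\ell_\theta(Z_i)$. Integration by parts gives $\int\pi H'\nabla p_\theta\,d\theta=-\int\operatorname{div}(\pi H)\,p_\theta\,d\theta$. Integrating this over the data shows that the $\pi$-average of the cross term is $o(1)$. If $d=0$, there is no cross term. Thus
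\begin{align}\label{eq:decomp}
\alpha\int nR_n\,\pi\ge(1-o(1))\int\big(\alpha A_\theta+\E_\theta\|D\|_\theta^2\big)\pi-o(1).
\end{align}

\emph{(ii) Validity bounds the second term.} We claim that, for every interior $\theta$ and $\varepsilon>0$,
\begin{align}\label{eq:claim}
\liminf_{n\to\infty}\big\{\E_\theta\|D\|_\theta^2+\varepsilon nR_n(\theta)\big\}\ge\kappa\sigma^2/\ip11=\alpha\kappa\Pi_\theta .
\end{align}
We may pass to a subsequence on which the expression in braces is bounded. Let $\Gamma$ be the sum over both signs of the $P$-probability that $\pm Y$ lies between $\bar q^\pm(X)$ and $\hat q^\pm(X)$.

Because the density is bounded, the inner integral in \eqref{eq:excess} is at least a constant times the square of the conditional mass between $q^\pm(x)$ and $\hat q^\pm(x)$. By Jensen's inequality, $\Delta_n^2\le C(\mathcal E+|\hat\theta-\theta|^2)$, so $\Delta_n\to0$ in $L^2$. For the same reason, $\Gamma^2\le C\mathcal E$ on $\Omega$.

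On $\Omega$, wherever $\hat q\ne\bar q$ we have $|\bar q-q|\ge n^{-1/4}/2$. The integrand in \eqref{eq:excess} then has absolute value at least $n^{-1/4}/C$ between $\bar q$ and $\hat q$. This gives $\Gamma\le Cn^{1/4}\mathcal E$ on $\Omega$. Since $\E\mathcal E=O(1/n)$, the variable $\sqrt n\Gamma$ is bounded in $L^2$ and tends to zero in $L^1$. It therefore tends to zero in $L^{3/2}$.

The coverage of a band is $\sum_\pm\int F^\pm(\hat q^\pm(x)\mid x)\,dP_X(x)-1$. Hence, on $\Omega$,
\begin{align*}
|U_n-\ip D1|\le\sqrt n\,\Gamma+Cn^{-1/4}\|D\|_\theta ,
\end{align*}
and $U_n-\ip D1\to0$ in $L^{3/2}$. As $\Lambda_n$ is bounded in $L^3$, Lemma~\ref{lem:force}(a) yields
\begin{align}\label{eq:Dbound}
\liminf\E[\Lambda_n\ip D1]\ge hP(\psi\chi).
\end{align}
We now apply Cauchy--Schwarz and let $P(\psi\chi)$ tend to $\sigma$.
\begin{itemize}
\item For i.i.d.-valid bands, \eqref{eq:LR} and \eqref{eq:Dbound} give $\liminf\E\ip D1^2\ge\sigma^2h^2e^{-h^2}$. At $h=1$, this is $\sigma^2/e$.
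\item For tight bands, $\E U_n\to0$ by \eqref{eq:cover} and \eqref{eq:mle}, so we may replace $\Lambda_n$ by $\Lambda_n-1$ in \eqref{eq:Dbound}. The lower bound becomes $\sigma^2h^2/(e^{h^2}-1)$, which tends to $\sigma^2$ as $h\to0$.
\item For exchangeably valid bands, Lemma~\ref{lem:force}(b) holds with $\ip D1$ in place of $U_n$. Optimizing over $\omega$ gives the lower bound $\sigma^2\E G_+^2=\sigma^2/2$.
\end{itemize}
Since $\|D\|_\theta^2\ge\ip D1^2/\ip11$, this proves \eqref{eq:claim}.

\emph{(iii) Conclusion.} Add $\varepsilon\int nR_n\pi$ to both sides of \eqref{eq:decomp}. Fatou's lemma and \eqref{eq:claim} give
\begin{align*}
(\alpha+\varepsilon)\liminf\int nR_n\,\pi\ge\alpha\int(A_\theta+\kappa\Pi_\theta)\,\pi .
\end{align*}
Let $\varepsilon$ tend to zero.
\end{proof}

\begin{proof}[Proof of \eqref{eq:split}]
Let $\hat\theta_1$ be the maximum likelihood estimate on the training set, and let $\PP^{(2)}$ now denote the calibration average. Equations \eqref{eq:osc} and \eqref{eq:cover2}, with $w=1$, show that the split conformal correction is $\{\PP^{(2)}\xi-g'(\hat\theta_1-\theta)\}/\ip11+\Op(n^{-3/4})$. Up to a remainder of the same order, the endpoint error is
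\begin{align*}
\Big(\nabla q-\frac g{\ip11}\Big)'(\hat\theta_1-\theta)+\frac{\PP^{(2)}\xi}{\ip11}.
\end{align*}
The two terms are orthogonal for $\ip\cdot\cdot$. The asymptotic covariance of $\hat\theta_1$ is $I^{-1}/(\gamma n)$, and the variance of $\PP^{(2)}\xi$ is $\alpha(1-\alpha)/\{(1-\gamma)n\}$. Now apply \eqref{eq:quad}.
\end{proof}

\end{document}
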